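\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\oR}{{\mathbb R}}
\newcommand{\oE}{{\mathbb E}}
\newcommand{\oP}{{\mathbb P}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\SSS}{{\mathcal S}}
\newcommand{\sfT}{{\sf T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sdp}{sdp}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Grothendieck constants and complexity of optimization over the elliptope with a rank constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank $k$ Grothendieck constant $K(k,G)$ of a graph $G$ is the largest factor lost when a linear function on the elliptope of $G$ is maximized over matrices of rank at most $k$ only. We determine, up to absolute constants, the largest value of $K(k,G)-1$ for graphs with $n$ nodes and a given chromatic number, for all ranks up to order $\sqrt n$. For the complete graph there is a transition at $k=n^{2/5}$, beyond which the loss has order $n/k^3$. We also show that, for every graph $H$, the blow-ups of $H$ have Grothendieck constant $1+(\vartheta(\overline H)/2+o(1))/k$, where $\vartheta$ is the Lov\'asz number. In particular, the rank $k$ analogue of the classical Grothendieck constant is $1+(1+o(1))/k$. Finally, we give matching $\mathcal{NP}$-hardness results for the blow-ups of a fixed graph and for graphs with a fixed chromatic number.
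\end{abstract}

\section{Introduction}

Many optimization problems on graphs ask for unit vectors in $\oR^k$, one for each node, maximizing a weighted sum of the inner products along the edges. The case $k=1$ contains the maximum cut problem, the case $k=2$ contains angular synchronization, and the case $k=3$ describes the ground states of classical Heisenberg models. Without a bound on the dimension the problem is a semidefinite program. Two questions arise: how much does the bound on the dimension cost, and can an efficient algorithm do better than rounding the semidefinite program? In this paper we give sharp answers to both.

Let $\EE_n$ be the {\em elliptope}, the set of Gram matrices of $n$ unit vectors, and let $\EE_{n,k}$ consist of its members of rank at most $k$. For a graph $G=([n],E)$, their projections onto $\oR^E$ are denoted by $\EE(G)$ and $\EE_k(G)$. An {\em objective} on $G$ is a nonzero symmetric matrix $A$ with $A_{ij}=0$ whenever $\{i,j\}\notin E$; in particular its diagonal is zero. Set
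$$\sdp(A)=\max_{X\in\EE_n}\langle A,X\rangle,\qquad \opt_k(A)=\max_{X\in\EE_{n,k}}\langle A,X\rangle .$$

\begin{definition}
The {\em rank $k$ Grothendieck constant} $K(k,G)$ is the supremum of $\sdp(A)/\opt_k(A)$ over all objectives $A$ on $G$. Equivalently, it is the least $K$ for which $\EE(G)\subseteq K\cdot\conv\EE_k(G)$.
\end{definition}

This parameter was introduced by Alon, Makarychev, Makarychev and Naor \cite{AMMN} for $k=1$, and by Bri\"et, de Oliveira Filho and Vallentin \cite{BOV14} in general. For the complete graph the two ends of the range of ranks are understood. At one end, $K(1,K_n)$ has order $\ln n$ \cite{NRT,CW,AMMN}, and $K(k,G)=O(\ln\vartheta(\overline G)/k)$ for $k\le\ln\vartheta(\overline G)$ \cite{BOV14}. At the other end, $K(k,K_n)=1$ for $k\ge d_n$, where $d_n\sim\sqrt{2n}$ is the largest integer $d$ with $\binom{d+1}2\le n$ \cite{GPW,Bar,Pat}. In between, random projection gives $K(k,K_n)-1=O(\sqrt{\ln n/k})$, while the examples of Bri\"et, Buhrman and Toner \cite{BBT} give a loss of order $1/k$. The bound $(\sdp(A)+\sdp(-A))/(k-1)$ of \cite{MMMO} on the loss does not close this gap, since $\sdp(-A)$ can be $n-1$ times $\sdp(A)$.

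Our first result determines the order of the loss in the intermediate range (cf.\ Corollary \ref{corKn}). For any fixed $\varepsilon>0$,
\begin{equation}\label{eqKn}
K(k,K_n)-1\ \asymp\
\begin{cases}
\dfrac{\ln n}{k} & \text{if } 1\le k\le \ln n,\\[3mm]
\sqrt{\dfrac{\ln(en/k^{5/2})}{k}} & \text{if } \ln n\le k\le n^{2/5},\\[3mm]
\dfrac{n}{k^3} & \text{if } k\ge n^{2/5},
\end{cases}
\end{equation}
uniformly for $k\le(1-\varepsilon)d_n$. More generally, define for $t>0$
\begin{equation}\label{eqPhi}
\Phi_k(t)=\begin{cases} t/k &\text{if } t\le\sqrt k,\\ \max\{\sqrt{\ell/k},\ \ell/k\} &\text{if } t>\sqrt k,\ \text{ where } \ell=1+\ln(t/\sqrt k).\end{cases}
\end{equation}
We show that every graph on $n$ nodes satisfies
$$K(k,G)-1=O\Big(\Phi_k\big(\min\{\vartheta(\overline G),\,n/k^2\}\big)\Big),$$
and that every balanced complete multipartite graph attains this bound when $n/k^2$ exceeds an absolute constant (cf.\ Theorems \ref{theoupper} and \ref{theolower}). The main step is a new rounding procedure, which is responsible for the term $n/k^2$.

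Our second result holds graph by graph and has a sharp constant. Let $H[N]$ be the {\em blow-up} of a graph $H$, in which each node is replaced by $N$ nonadjacent copies and each edge by a complete bipartite graph. Then (cf.\ Theorem \ref{theotheta})
\begin{equation}\label{eqtheta}
\lim_{k\to\infty}\ 2k\Big(\sup_N K(k,H[N])-1\Big)=\vartheta(\overline H).
\end{equation}
Thus the Lov\'asz number, which enters \cite{AMMN,BOV14} as a tool for upper bounds, can be recovered exactly from Grothendieck constants. For $H=K_2$ the supremum is the rank $k$ version of Grothendieck's classical constant. Its coefficient of $1/k$ was known to lie between $1/2$ \cite{BBT} and $1$ \cite{BOV10,BOV14}, and (\ref{eqtheta}) shows that it equals $1$.

Our third result concerns the following problem, for fixed $k$:

\medskip\noindent
{\em Given a graph $G$ and a rational objective $A$ on $G$, approximate $\opt_k(A)$.}

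\medskip
Its complexity was raised by Lov\'asz \cite{Lo03}. It is the first question left open by E.-Nagy, Laurent and Varvitsiotis \cite{ELV}, who proved that testing membership in $\conv\EE_k(G)$ is $\mathcal{NP}$-hard. Hardness has since been established through the rank $k$ maximum cut problem, by Kallaugher et al.\ \cite{KPTWY} for $k=3$ and by Piddock \cite{Pid} for all $k$; see Heilman \cite{Hei} for sharp hardness factors for that problem. Results based on unique games are known for positive semidefinite cost matrices \cite{BOV10} and for $k=1$ \cite{KO,RS}. We locate the approximation threshold for objectives with arbitrary signs, by a direct $\mathcal{NP}$-hardness reduction. It is $1+(\vartheta(\overline H)/2+o(1))/k$ for the blow-ups of $H$, and $1+\Theta(\Phi_k(\chi))$ for $\chi$-colorable graphs (cf.\ Theorem \ref{theohard}).

\medskip
{\bf Contents of the paper.}
Section \ref{secprel} collects the facts that we need about elliptopes, the theta number and random vectors. The upper bounds are proved in Section \ref{secupper} and the lower bounds in Section \ref{seclower}. In Section \ref{sechard} we turn the lower bounds into hardness results, and Section \ref{secfinal} lists some remaining questions.

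\medskip
{\bf Some notation.}
All graphs have at least one edge. We write $\SSS^d$ for the space of symmetric $d\times d$ matrices with the trace inner product, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $|x|$ for the Euclidean norm of a vector. The letters $c,C$ denote positive absolute constants, which may change from line to line. The {\em Tur\'an graph} $T_{n,\chi}$ is the complete $\chi$-partite graph on $n$ nodes whose parts differ in size by at most one. Thus $T_{n,n}=K_n$.

\section{Preliminaries}\label{secprel}

\subsection{Elliptopes}

An objective has zero diagonal, so $\sum_{i,j}A_{ij}u_i^\sfT u_j$ is an affine function of each $u_i$. Hence vectors in the unit ball can be replaced by unit vectors, one at a time, without decreasing this sum. Therefore
\begin{equation}\label{eqball}
\opt_k(A)=\max\Big\{\sum_{i,j}A_{ij}u_i^\sfT u_j:\ u_i\in\oR^k,\ |u_i|\le1\Big\}.
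\end{equation}
If $x$ is a uniformly random unit vector in $\oR^k$, then $\oE\,(x^\sfT u_i)(x^\sfT u_j)=u_i^\sfT u_j/k$. So (\ref{eqball}) gives $\opt_1(A)\ge\opt_k(A)/k$. Moreover, $K(k,G)$ does not increase when passing to a subgraph. The bound $K(1,K_\chi)\ge c\ln\chi$ of \cite{AMMN} therefore implies
\begin{equation}\label{eqAMMN}
K(k,G)\ge \frac{c\ln\chi}{k}\qquad\text{if $G$ contains }K_\chi.
\end{equation}
Every extreme point of $\EE_n$ has rank at most $d_n$ \cite{GPW}. In particular, $K(k,G)=1$ if $n<k^2/2$.

The function $\Phi_k$ from (\ref{eqPhi}) is continuous and nondecreasing, and it satisfies
\begin{equation}\label{eqPhiprop}
\Phi_k(t)\le t/k,\qquad \Phi_k(k^2t)\le 3+\Phi_k(t).
\end{equation}
The first inequality follows from $1+\ln s\le s$. For the second, note that $\Phi_k(k^2t)$ is at most $1+\big(1+2\ln k+\max\{0,\ln(t/\sqrt k)\}\big)/k$.

\subsection{The theta number}

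We use two standard descriptions of $\vartheta=\vartheta(\overline G)$; see \cite{Lo79,KMS}. It is the least $t>1$ for which some $Z\in\EE_n$ has $Z_{ij}=-1/(t-1)$ on all edges of $G$. It is also given by
\begin{equation}\label{eqthetamax}
\vartheta=\max\Big\{\sum_{i,j}T_{ij}:\ T\succeq0,\ \tr T=1,\ T_{ij}=0\text{ if } i\ne j,\ \{i,j\}\notin E\Big\}.
\end{equation}
This number lies between the clique number and the chromatic number of $G$. By the first description, it is unchanged under blow-ups. If $X\in\EE_n$ then $X\circ Z\in\EE_n$, and thus every objective on $G$ satisfies
\begin{equation}\label{eqneg}
\langle A,X\rangle\ge-(\vartheta-1)\sdp(A)\qquad\forall X\in\EE_n.
\end{equation}

\subsection{Random vectors}

Gaussian vectors are always centered, and they may be degenerate. For $x\sim N(0,I_k/k)$ and $s\ge0$ we have the standard bounds (see \cite{Ver})
\begin{equation}\label{eqconc}
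\oP(|x|>1+s)\le e^{-ks^2/2},\qquad \oP\big(\big||x|-1\big|\ge s\big)\le 2e^{-cks^2}.
\end{equation}
The variance $v_k$ of $|x|$ satisfies $v_k\le 1/k$ and $v_k=1/(2k)+O(1/k^2)$. We also need a bound in the opposite direction, valid for every covariance matrix.

\begin{lemma}\label{lemdilate}
Let $h$ be a Gaussian vector in $\oR^k$, let $t>0$ and $\rho\ge1$. If $\oP(|h|>t)\ge1/2$, then $\oP(|h|>\rho t)\ge\frac14e^{-2k(\rho-1)^2}$.
\end{lemma}

\begin{proof}
Write $h=Bg$ with $g\sim N(0,I_k)$. The relative entropy of the law of $g$ with respect to that of $g/\rho$ is $\frac k2(\rho^2-1-2\ln\rho)\le k(\rho-1)^2$. Apply the data processing inequality to the indicator of $\{x:|Bx|>t\}$. This gives
$$k(\rho-1)^2\ge\frac12\ln\frac1{\oP(|h|>\rho t)}-\ln2.\qedhere$$
\end{proof}

Finally, we recall the uniform law of large numbers in its sharp form.

\begin{theorem}[see {\cite[Section 8.3]{Ver}}]\label{theoVC}
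Consider a class of events of VC dimension $D\ge 1$ and $N$ independent samples. The expectation of the largest difference between the probability of an event in the class and its empirical frequency is at most $C\sqrt{D/N}$.
\end{theorem}

\section{Rounding to $\EE_k(G)$}\label{secupper}

In this section we prove two upper bounds on $K(k,G)$. One depends on the theta number and the other on the number of nodes, and they need different rounding procedures.

\subsection{A bound in terms of the theta number}

Here it suffices to project at random and then to normalize or truncate, as in \cite{CW,AMMN,BOV10,BOV14}. We include the analysis because we need its precise dependence on $k$.

\begin{proposition}\label{propgauss}
Let $\vartheta=\vartheta(\overline G)$. Then $K(k,G)\le1+C\Phi_k(\vartheta)$. Moreover, $K(k,G)\le 1/(1-\vartheta v_k)$ if $\vartheta v_k<1$.
\end{proposition}

\begin{proof}
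Let $X\in\EE_n$ attain $\sdp(A)$. Take jointly Gaussian vectors $x_1,\dots,x_n\in\oR^k$ with $\oE\,x_ix_j^\sfT=X_{ij}I_k/k$, and let $x\sim N(0,I_k/k)$. Let $f$ be a map from $\oR^k$ to its ball of radius $\rho$ which commutes with orthogonal transformations. Set
$$a=\oE\,x^\sfT f(x),\qquad w(x)=f(x)-ax,\qquad b=\oE|w(x)|^2.$$
Then $\oE\,x_i^\sfT w(x_j)=X_{ij}\,\oE\,x^\sfT w(x)=0$. So the expected Gram matrix of the vectors $f(x_i)$ is $a^2X+bX'$ for some $X'\in\EE_n$. By (\ref{eqball}) and (\ref{eqneg}),
\begin{equation}\label{eqround}
\opt_k(A)\ge\rho^{-2}\big(a^2-(\vartheta-1)b\big)\sdp(A).
\end{equation}

For $f(x)=x/|x|$ we have $\rho=1$ and $b=1-a^2=v_k$, which gives the second claim. It also gives the first claim when $\vartheta\le\sqrt k$, since then $\vartheta v_k\le\vartheta/k\le1/2$.

Suppose that $\vartheta>\sqrt k$. Let $\ell=1+\ln(\vartheta/\sqrt k)$ and $\eta=\sqrt{2(\ell+5)/k}$, and let $f$ be the nearest point map onto the ball of radius $\rho=1+\eta$. By (\ref{eqconc}),
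$$b+(1-a)^2=\oE|f(x)-x|^2\le\int_0^\infty 2s\,e^{-k(\eta+s)^2/2}\,ds\le\frac2ke^{-\ell-5}=\frac{2e^{-6}}{\vartheta\sqrt k}.$$
Hence $a^2-(\vartheta-1)b\ge1-1/(2\sqrt k)$. Now (\ref{eqround}) gives $K(k,G)\le(1+\eta)^2(1+1/\sqrt k)\le1+C\Phi_k(\vartheta)$.
\end{proof}

\subsection{A bound in terms of the number of nodes}

We now show that $\vartheta$ can be replaced by $n/k^2$. Fix an objective $A$ with $\sdp(A)=1$. By semidefinite duality there is a vector $y\in\oR^n$ with
$$S=\Diag(y)-A\succeq0,\qquad \sum_iy_i=1.$$
Note that $y_i=S_{ii}\ge0$. A {\em configuration in $\oR^d$} is a $d\times n$ matrix $U$ whose columns $u_i$ lie in the unit ball. For such a matrix,
\begin{equation}\label{eqloss}
\langle A,U^\sfT U\rangle=1-\alpha(U)-\beta(U)^2,
\end{equation}
where
$$\alpha(U)=\sum_iy_i(1-|u_i|^2),\qquad \beta(U)=\|US^{1/2}\|_F.$$
An optimal solution of the semidefinite program gives a configuration in $\oR^n$ with $\alpha=\beta=0$.

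Our plan is to remove a quarter of the dimensions at a time, by applying $(I+W)^{1/2}$ for a matrix $W$ with many eigenvalues equal to $-1$. This changes the lengths of the vectors. A change up to a threshold $\eta$ is tolerated and charged to $\alpha$. The rest is undone by rescaling the individual vectors and is charged to $\beta$. As $W$ has about $d^2/2$ entries, we can keep both $W$ and the rescaling away from their $cd^2$ most expensive directions. For this we use the following fact.

\begin{lemma}\label{lemtrace}
Let $\varphi$ be a positive semidefinite quadratic form of trace at most $t$ on a Euclidean space, and let $r\ge1$ be an integer. Then $\varphi(x)\le(t/r)|x|^2$ on some subspace of codimension at most $r$.
\end{lemma}

\begin{proof}
At most $r$ eigenvalues of $\varphi$ exceed $t/r$.
\end{proof}

The next lemma produces $W$. Its proof combines the dimension count of Barvinok and Pataki \cite{Bar,Pat} with two devices from discrepancy theory: freezing the tight coordinates \cite{LM}, and avoiding the large eigenvalues of the Hessian of a potential \cite{LRR,PV}.

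\begin{lemma}\label{lemW}
Let $d\ge7$, $r=\lfloor d^2/40\rfloor$, $\eta>0$ and $\nu=2n\,e^{-\eta^2r/(4d)}$. Given unit vectors $\bar u_1,\dots,\bar u_n\in\oR^d$, define $z:\SSS^d\to\oR^n$ by $z_i(W)=\bar u_i^\sfT W\bar u_i$. Let $M\in\SSS^n$ be positive semidefinite with $\tr M\le1$, and let $\mathcal W\subseteq\SSS^d$ be a subspace of codimension at most $r+1$. Then there exist $W\in\mathcal W$ and $b\in[-\eta,\eta]^n$ with the following properties.
\begin{description}
\item[(i)] $-I\preceq W\preceq I$, and more than $d/4$ eigenvalues of $W$ are equal to $-1$.
\item[(ii)] The vector $x=z(W)-b$ satisfies $x^\sfT Mx\le4\nu d/r^2$.
\end{description}
\end{lemma}

\begin{proof}
Set $\lambda=\eta r/(2d)$. Let $(W,b)$ maximize the function
$$F(W,b)=\|W\|_F^2-\frac r{\lambda^2}\ln\Big(\frac1n\sum_i\cosh\lambda b_i\Big)-\frac{r^2}{4\nu}\,(z(W)-b)^\sfT M(z(W)-b)$$
over the compact set given by $W\in\mathcal W$, $-I\preceq W\preceq I$ and $b\in[-\eta,\eta]^n$. The two subtracted terms are nonnegative. Since $F(W,b)\ge F(0,0)=0$ and $\|W\|_F^2\le d$, each of them is at most $d$. For the second term this is (ii). For the first term it shows that the set $J=\{i:|b_i|=\eta\}$ satisfies
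$$|J|\le2n\,e^{\lambda^2d/r-\lambda\eta}=\nu.$$

Let $Y\subseteq\oR^d$ be spanned by the eigenvectors of $W$ with eigenvalues in $(-1,1)$. We claim that $\dim Y<d/2$. Suppose not. Then the matrices $V\in\SSS^d$ with range in $Y$ form a space of dimension at least $d^2/8+d/4>4r+1$.

Put $w_i=\cosh(\lambda b_i)/\sum_j\cosh(\lambda b_j)$, and let $z_J(V)$ be obtained from $z(V)$ by setting the coordinates outside $J$ to zero. As $\|\bar u_i\bar u_i^\sfT\|_F=1$, the forms $\sum_iw_iz_i(V)^2$ and $|z_J(V)|^2$ on $\SSS^d$ have traces $1$ and $|J|$. Apply Lemma \ref{lemtrace} to these two forms, and to the form given by $M$ on $\oR^n$. This yields at most $3r$ linear conditions on $V$. So there is a matrix $V\in\mathcal W$ with range in $Y$ such that $\|V\|_F=1$ and
$$\sum_iw_iz_i(V)^2\le\frac1r,\qquad z_J(V)^\sfT Mz_J(V)\le\frac{|z_J(V)|^2}r\le\frac\nu{r^2}.$$
The point $\big(W+tV,\ b+t(z(V)-z_J(V))\big)$ is feasible for all small $|t|$. Along this line, the vector $z(W)-b$ changes by $tz_J(V)$. Hence the second derivative of $F$ at $t=0$ is at least
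$$2-r\sum_iw_iz_i(V)^2-\frac{r^2}{2\nu}\,z_J(V)^\sfT Mz_J(V)\ \ge\ 2-1-\frac12\ >\ 0.$$
This contradicts maximality and proves the claim.

Thus more than $d/2$ eigenvalues of $W$ are $\pm1$. Replacing $(W,b)$ by $(-W,-b)$ if necessary, we obtain (i).
\end{proof}

\begin{lemma}\label{lemstep}
Let $d\ge7$ and $0<\eta\le1$. For every configuration $U$ in $\oR^d$ there is a configuration $U'$ in $\oR^{d'}$, where $d'\le3d/4$, such that
$$\alpha(U')\le\alpha(U)+3\eta+\frac{80}d,\qquad \beta(U')\le\beta(U)+160\sqrt{\frac n{d^3}}\;e^{-\eta^2d/640}.$$
\end{lemma}

\begin{proof}
Write $u_i=|u_i|\bar u_i$ with $\bar u_i$ a unit vector, and let $r,\nu,z$ be as in Lemma \ref{lemW}. Note that $r\ge d^2/80$. The matrix $M=S\circ(U^\sfT U)$ is positive semidefinite with trace at most $1$, and
$$x^\sfT Mx=\|U\Diag(x)S^{1/2}\|_F^2\qquad\forall x\in\oR^n.$$
By Lemma \ref{lemtrace}, there is a subspace $\mathcal W\subseteq\SSS^d$ of codimension at most $r+1$ on which
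\begin{equation}\label{eqsub}
\langle W,USU^\sfT\rangle=0,\qquad\sum_iy_iz_i(W)^2\le\|W\|_F^2/r.
\end{equation}
Take $W,b,x$ from Lemma \ref{lemW}, write $z_i=z_i(W)\in[-1,1]$, and define
$$u_i'=e^{-\eta/2}\,(1-x_i/2)\,(I+W)^{1/2}u_i.$$
These vectors lie in the range of $I+W$, whose dimension is at most $3d/4$. We have $|u_i'|^2=\kappa_i|u_i|^2$, where $\kappa_i=e^{-\eta}(1-x_i/2)^2(1+z_i)$. Since $|x_i|\le2$, we get $\kappa_i\le e^{-\eta-x_i+z_i}=e^{b_i-\eta}\le1$. So $U'$ is a configuration.

Next, $1-x_i/2=1-z_i/2+b_i/2$, and therefore
$$(1-x_i/2)^2(1+z_i)\ge(1-z_i/2)^2(1+z_i)-\eta(1-z_i/2)(1+z_i)\ge1-z_i^2-2\eta.$$
Thus $\kappa_i\ge1-z_i^2-3\eta$. With (\ref{eqsub}) this gives $\alpha(U')\le\alpha(U)+3\eta+d/r$.

Finally, the triangle inequality gives
$$\beta(U')\le\|(I+W)^{1/2}US^{1/2}\|_F+\tfrac12\|(I+W)^{1/2}U\Diag(x)S^{1/2}\|_F.$$
By (\ref{eqsub}), the first term equals $\beta(U)$. As $I+W\preceq2I$, the second term is at most $\sqrt{x^\sfT Mx/2}\le\sqrt{2\nu d}/r$. Both claims now follow from $r\ge d^2/80$.
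\end{proof}

We can now prove the general upper bound.

\begin{theorem}\label{theoupper}
There is an absolute constant $C$ such that, for every graph $G$ on $n$ nodes and every $k\ge1$,
$$K(k,G)\le1+C\,\Phi_k\big(\min\{\vartheta(\overline G),\,n/k^2\}\big).$$
\end{theorem}

\begin{proof}
Set $t=n/k^2$. By Proposition \ref{propgauss}, it remains to show that $K(k,G)\le1+C\Phi_k(t)$. We may assume that $t\ge1/2$, since otherwise $K(k,G)=1$.

Let $c_0\le1/20$ be a small absolute constant. If $\Phi_k(t)>c_0$, the claim follows from Proposition \ref{propgauss}, because $\vartheta(\overline G)\le k^2t$ and $\Phi_k(k^2t)\le(1+3/c_0)\Phi_k(t)$ by (\ref{eqPhiprop}). So assume that $\Phi_k(t)\le c_0$. This forces $k\ge10$.

Start with a configuration having $\alpha=\beta=0$, and apply Lemma \ref{lemstep} as long as the current dimension $d$ exceeds $k$. The dimensions at which it is applied decrease geometrically. Hence the sum of $d^{-s}$ over all steps is $O(k^{-s})$ for $s\in\{1/2,1,3/2\}$. Let $U$ be the final configuration.

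If $t\le\sqrt k$, use $\eta=1/d$ at dimension $d$. Then $\alpha(U)=O(1/k)$ and $\beta(U)^2=O(n/k^3)$, and both are $O(t/k)$.

If $t>\sqrt k$, let $\ell=1+\ln(t/\sqrt k)$ and use $\eta=\sqrt{320\ell/d}$. This is at most $1$, since $\ell/k\le c_0^2$. Then $\alpha(U)=O(\sqrt{\ell/k})$ and $\beta(U)^2=O(ne^{-\ell}/k^3)=O(1/\sqrt k)$.

In both cases (\ref{eqball}) and (\ref{eqloss}) give $\opt_k(A)\ge1-C'\Phi_k(t)$, where $C'$ does not depend on $c_0$. Choosing $c_0\le1/(2C')$, we obtain $K(k,G)\le1+2C'\Phi_k(t)$.
\end{proof}

\begin{remark}
This rounding is constructive, as Lemma \ref{lemW} does not need a global maximizer. The direction $V$ exists at every feasible point with $F\ge0$ and $\dim Y\ge d/2$. For $|t|\le1/(10\lambda)$ the weights $w_i$ change by a factor of at most $e^{1/5}$, so the second derivative of $F$ stays above $1/4$. Start at $(0,0)$ and choose the sign of $V$ so that the first derivative is nonnegative. Move until $t=1/(10\lambda)$, or until $J$ grows or $Y$ shrinks. A full step increases $F$ by at least $1/(800\lambda^2)$. So the process stops after at most $n+d+d^3$ steps, each of which solves linear systems and eigenvalue problems.
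\end{remark}

\section{Separating $\EE(G)$ from $\conv\EE_k(G)$}\label{seclower}

In this section we prove the matching lower bounds. We construct objectives which reward vector-valued functions for lying in a prescribed subspace, and then show that in rank $k$ such functions cannot have nearly constant length. The construction extends to other graphs the bipartite one of Davie \cite{Dav} and Reeds \cite{Ree}; see also \cite{KO}.

\begin{definition}
Let $q>1$ and $0<\delta<1$. A {\em $(q,\delta)$-weighting} of a graph $H$ is an objective $(a_{ij})$ on $H$ whose row sums $\pi_i=\sum_ja_{ij}$ are positive and add up to $1$, and which satisfies
$$-\frac1{q-1}\sum_i\pi_ix_i^2\ \le\ \sum_{i,j}a_{ij}x_ix_j\ \le\ \delta\sum_i\pi_ix_i^2\qquad\text{whenever }\sum_i\pi_ix_i=0.$$
\end{definition}

For an integer $q\ge2$, the constant weights $1/(q(q-1))$ form a $(q,\delta)$-weighting of $K_q$ for every $\delta$. Throughout we set $\mu=1+\delta(q-1)$ and, for $r\ge0$,
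\begin{equation}\label{eqpsi}
\psi_{q,\delta}(r)=1-\min_{0\le s\le1}\big[(1-\delta)(1-s^2)+\mu(s-r)^2\big].
\end{equation}
This function is continuous and at most $1$.

Let $\Omega$ be a finite set with the uniform probability measure, let $\LL\subseteq\oR^\Omega$ be a subspace, and let $P$ be the orthogonal projection onto $\LL$. Put
$$Q=P-(\mu-1)(I-P).$$
These operators act coordinatewise on vector-valued functions, for which we write $\langle f,f'\rangle=\oE\,f^\sfT f'$ and $\|f\|^2=\langle f,f\rangle$. An assignment of unit vectors to the nodes of $H[\,|\Omega|\,]$ is a family of functions $f_i$ on $\Omega$ with $|f_i|=1$ everywhere, one for each node $i$ of $H$. Given a $(q,\delta)$-weighting of $H$, let $A_\LL$ be the objective on $H[\,|\Omega|\,]$ whose value at this assignment is
\begin{equation}\label{eqobj}
\sum_{i,j}a_{ij}\langle f_i,Qf_j\rangle.
\end{equation}

\begin{lemma}\label{lemobj}
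The objective $A_\LL$ has the following properties.
\begin{description}
\item[(i)] If some $f:\Omega\to\oR^d$ with coordinates in $\LL$ has $|f|=1$ everywhere, then $\opt_d(A_\LL)\ge1$.
\item[(ii)] For every $k$ there is a function $h:\Omega\to\oR^k$ with coordinates in $\LL$ such that $\|h\|\le1$ and $\opt_k(A_\LL)\le\oE\,\psi_{q,\delta}(|h|)$.
\end{description}
\end{lemma}

\begin{proof}
For (i), take $f_i=f$ for all $i$. For (ii), take an optimal assignment in $\oR^k$ and set $g=\sum_i\pi_if_i$, $e_i=f_i-g$ and $h=Pg$. Then $|g|\le1$ everywhere, $\|h\|\le1$, $\sum_i\pi_ie_i=0$ and $\sum_i\pi_i\|e_i\|^2=1-\|g\|^2$. The value (\ref{eqobj}) equals
$$\langle g,Qg\rangle+\sum_{i,j}a_{ij}\langle Pe_i,Pe_j\rangle-\delta(q-1)\sum_{i,j}a_{ij}\langle(I-P)e_i,(I-P)e_j\rangle.$$
The first term is $\|g\|^2-\mu\|g-h\|^2$. By the definition of a weighting, the other two contribute at most $\delta(1-\|g\|^2)$. So the value is at most
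$$1-\oE\big[(1-\delta)(1-|g|^2)+\mu|g-h|^2\big],$$
and it remains to use $|g-h|\ge\big||g|-|h|\big|$.
\end{proof}

When $\Omega$ is a set of unit vectors in $\oR^d$, we take for $\LL$ the restrictions of the linear functions. Then (i) applies to $f(u)=u$, so that $\sdp(A_\LL)\ge1$. In (ii) we have $h(u)=Bu$ for a $k\times d$ matrix $B$. We will compare such functions with Gaussian vectors, and so we define
$$\Gamma_k(q,\delta)=\sup\{\oE\,\psi_{q,\delta}(|h|):\ h\text{ is a Gaussian vector in }\oR^k\}.$$
Taking $h=0$ shows that $\Gamma_k(q,\delta)\ge\delta$. Since $\psi_{q,\delta}$ is continuous and bounded above, every sequence $h_m$ converging in law to a Gaussian vector in $\oR^k$ satisfies
\begin{equation}\label{eqlimit}
\limsup_m\ \oE\,\psi_{q,\delta}(|h_m|)\le\Gamma_k(q,\delta).
\end{equation}

\subsection{The case of Tur\'an graphs}

Here we take $H=K_q$ and $\delta=1/2$, and the issue is to keep $\Omega$ small. For $k^{-1/2}\le\eta\le1$, set $p=p(\eta)=\frac1{16}e^{-450k\eta^2}$. Call a random vector $h\in\oR^k$ {\em $\eta$-spread} if
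$$\oP\big(|h|\le(1+\eta)^{-1}\big)\ge1/4\qquad\text{or}\qquad\oP(|h|\ge1+\eta)\ge p.$$

\begin{lemma}\label{lemspread}
Every Gaussian vector in $\oR^k$ is $\eta$-spread. Moreover, there is a set $\Omega$ of at most $C_1k^2/p^2$ unit vectors in some space $\oR^d$ such that, for $u$ uniform on $\Omega$, the vector $Bu$ is $\eta$-spread for every $k\times d$ matrix $B$. Here $C_1\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lemdilate} with $t=(1+\eta)^{-2}$ and $\rho=(1+\eta)^4\le1+15\eta$. Every Gaussian vector $h$ in $\oR^k$ then satisfies
\begin{equation}\label{eqdich}
\oP\big(|h|\le(1+\eta)^{-2}\big)\ge1/2\qquad\text{or}\qquad\oP\big(|h|\ge(1+\eta)^2\big)\ge4p.
\end{equation}
This implies the first claim.

Let $x\sim N(0,I_d/d)$ and $u=x/|x|$. By (\ref{eqconc}) and $k\eta^2\ge1$, we can choose $d\le Ck$ so that $(1+\eta)^{-1}\le|x|\le1+\eta$ with probability at least $1-p$. Applying (\ref{eqdich}) to $h=Bx$, we see that for every $B$
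$$\oP\big(|Bu|\le(1+\eta)^{-1}\big)\ge1/2-p\qquad\text{or}\qquad\oP(|Bu|\ge1+\eta)\ge3p.$$
These events are halfspaces in the variable $uu^\sfT$, so they form a class of VC dimension at most $d^2+1$. By Theorem \ref{theoVC}, some set of $O(d^2/p^2)$ unit vectors reproduces all their probabilities within $p$. As $p\le1/16$, this set has the required property.
\end{proof}

\begin{lemma}\label{lemparam}
There are absolute constants $C_0\ge2$ and $c>0$ with the following property. For every $k\ge1$ and every real $\tau\ge2$, there exist an integer $q\in[2,\tau]$ and a set $\Omega$ of unit vectors with $4q|\Omega|\le k^2\max\{\tau,C_0\}$, such that
$$\oE\,\psi_{q,1/2}(|h|)\le1-c\min\{1,\Phi_k(\tau)\}$$
whenever $h\in\oR^k$ is Gaussian or is a linear image of a uniform point of $\Omega$.
\end{lemma}

\begin{proof}
We take $\Omega$ from Lemma \ref{lemspread}, for a value of $\eta$ chosen below. By (\ref{eqpsi}),
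$$1-\psi_{q,1/2}(r)\ge\tfrac12\min_{0\le s\le1}\big[(1-s)+q(s-r)^2\big].$$
If $r\ge1+\eta$, the right side is at least $q\eta^2/2$. If $r\le(1+\eta)^{-1}\le1-\eta/2$, then one of $1-s$ and $s-r$ is at least $\eta/4$, so the right side is at least $\min\{\eta,q\eta^2\}/32$. Hence every $\eta$-spread vector satisfies
$$\oE\,\psi_{q,1/2}(|h|)\le1-\min\{\eta,pq\eta^2\}/128.$$
It remains to choose $\eta$ and $q\in[2,\tau]$ so that
\begin{equation}\label{eqneed}
\min\{\eta,pq\eta^2\}\ge c\min\{1,\Phi_k(\tau)\},\qquad 4C_1q/p^2\le\max\{\tau,C_0\}.
\end{equation}
Let $\ell_0\ge2700$ be a large absolute constant.

Suppose first that $\tau\le e^{\ell_0}\sqrt k$, and take $\eta=k^{-1/2}$. Then $p$ and $C_2=4C_1/p^2$ are absolute constants. Set $C_0=2C_2$ and $q=\max\{2,\lfloor\tau/C_2\rfloor\}$. The second condition in (\ref{eqneed}) holds. The first holds because $q\ge\tau/(2C_2)$ and, in this range, $\Phi_k(\tau)\le(1+\ell_0)\min\{k^{-1/2},\tau/k\}$.

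Suppose now that $\tau>e^{\ell_0}\sqrt k$, and let $\ell=1+\ln(\tau/\sqrt k)$. Take
$$\eta=\min\Big\{1,\sqrt{\ell/(2700k)}\Big\},\qquad q=\lceil\sqrt k/p\rceil.$$
Then $\eta\ge k^{-1/2}$ and $pq\eta^2\ge\eta\ge c\min\{1,\Phi_k(\tau)\}$. Moreover $p^{-3}\le16^3e^{\ell/2}$. So, for $\ell_0$ large enough,
$$2\le q\le4C_1q/p^2\le8\cdot16^3\,C_1\sqrt k\,e^{\ell/2}\le\sqrt k\,e^{\ell-1}=\tau.\qedhere$$
\end{proof}

Since $\vartheta(\overline{T_{n,\chi}})=\chi$, the next result shows that Theorem \ref{theoupper} is sharp.

\begin{theorem}\label{theolower}
There are absolute constants $c,C_0>0$ such that, for all $k\ge1$, $n\ge C_0k^2$ and $2\le\chi\le n$,
$$K(k,T_{n,\chi})\ge1+c\,\Phi_k\big(\min\{\chi,\,n/k^2\}\big).$$
\end{theorem}

\begin{proof}
Write $K=K(k,T_{n,\chi})$ and apply Lemma \ref{lemparam} with $\tau=\min\{\chi,n/k^2\}$. Then $q\le\chi$ and $|\Omega|\le n/(4q)$. Form $q$ disjoint groups, each consisting of $\lfloor\chi/q\rfloor$ parts of $T_{n,\chi}$. Each group has at least $\lfloor\chi/q\rfloor\lfloor n/\chi\rfloor\ge n/(4q)$ nodes. So $T_{n,\chi}$ contains $K_q[\,|\Omega|\,]$, and Lemma \ref{lemobj} gives
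$$K\ge1+c\min\{1,\Phi_k(\tau)\}.$$
This is the claim when $\Phi_k(\tau)\le1$. Otherwise it shows that $K-1\ge cK$. In that case $\Phi_k(\tau)\le(1+\ln\chi)/k$, and the claim follows from (\ref{eqAMMN}).
\end{proof}

For the complete graph we can get close to the rank $d_n$. We use the graph $\widehat K_d$ from \cite{ELV}, in which a new node $v_{ij}$ is joined to both ends of each edge $\{i,j\}$ of $K_d$. It has $\binom{d+1}2$ nodes. The following is a quantitative form of the extreme point argument of that paper.

\begin{lemma}\label{lemhat}
For $k<d$ we have $K(k,\widehat K_d)\ge1+\frac1{12}\big(\frac1k-\frac1d\big)$.
\end{lemma}

\begin{proof}
Assign unit vectors $f_i$ and $f_{ij}$ to the nodes $i$ and $v_{ij}$, and let $X$ be their Gram matrix. The average over all pairs $i<j$ of
$$\tfrac12\big|f_{ij}-(f_i+f_j)/\sqrt2\,\big|^2$$
equals $1-\langle A,X\rangle$ for an objective $A$ on $\widehat K_d$. The average can be made zero by taking the $f_i$ orthonormal, so $\sdp(A)=1$. With $t_{ij}=f_i^\sfT f_j$, the displayed term is at least $\frac12(\sqrt{1+t_{ij}}-1)^2\ge t_{ij}^2/12$. In rank $k$, the matrix $(t_{ij})$ has trace $d$ and hence squared Frobenius norm at least $d^2/k$. So the average of $t_{ij}^2$ over $i<j$ is at least $1/k-1/d$.
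\end{proof}

\begin{corollary}\label{corKn}
For $0<\varepsilon<1$ and $1\le k\le(1-\varepsilon)d_n$,
$$c\,\varepsilon\,\Phi_k(n/k^2)\ \le\ K(k,K_n)-1\ \le\ C\,\Phi_k(n/k^2).$$
In particular, (\ref{eqKn}) holds.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{theoupper}. If $n\ge C_0k^2$, the lower bound is Theorem \ref{theolower}. Otherwise $\Phi_k(n/k^2)\le C_0/k$ by (\ref{eqPhiprop}), while Lemma \ref{lemhat} with $d=d_n$ gives $K(k,K_n)-1\ge\varepsilon/(12k)$. To obtain (\ref{eqKn}), note that for $t=n/k^2$ we have $\ell=\ln(en/k^{5/2})$ in (\ref{eqPhi}). This has order $\ln n$ if $k\le\ln n$, and it is at most $2k$ if $k\ge\ln n$.
\end{proof}

\subsection{The case of blow-ups}

We now fix a graph $H$ and let $k$ grow. The first step is to extract a weighting from the theta number.

\begin{lemma}\label{lemweight}
Let $1<q<\vartheta(\overline H)$. Then some subgraph of $H$ has a rational objective which is a $(q,\delta)$-weighting for all $\delta<1$ sufficiently close to $1$.
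\end{lemma}

\begin{proof}
Let $\vartheta=\vartheta(\overline H)$, and let $T$ be optimal in (\ref{eqthetamax}). For every vector $x$, the matrix $\Diag(x)T\Diag(x)$ is a nonnegative multiple of a feasible matrix. Hence
$$x^\sfT Tx\le\vartheta\sum_iT_{ii}x_i^2.$$
Equality holds for the all-ones vector, and therefore $\sum_jT_{ij}=\vartheta T_{ii}$ for all $i$. Set $a_{ij}=T_{ij}/(\vartheta-1)$ for $i\ne j$, and $a_{ii}=0$. The row sums of $a$ are $\pi_i=T_{ii}$, and
$$\Diag(\pi)-a\succeq0,\qquad\Diag(\pi)+(\vartheta-1)a\succeq0.$$
Delete the nodes with $\pi_i=0$, whose rows vanish, and keep one connected component $H'$ of the remaining induced subgraph. The row sums and the two inequalities are preserved. On $H'$, the matrix $\Diag(\pi)+(q-1)a$ is positive definite.

Now add a small positive number to the weight of each edge of $H'$, making all weights rational, and update $\pi$. The matrix $\Diag(\pi)+(q-1)a$ remains positive definite. The matrix $\Diag(\pi)-a$ increases by a weighted Laplacian of a connected graph, so its kernel now consists of the constant vectors. Hence $x^\sfT ax\le\delta\sum_i\pi_ix_i^2$ on the hyperplane $\sum_i\pi_ix_i=0$, for all $\delta$ close to $1$. It remains to scale so that $\sum_i\pi_i=1$.
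\end{proof}

\begin{lemma}\label{lemsharp}
Fix $q>1$ and $0<\delta<1$, and set $\varepsilon=(1-\delta)/(2q)$. Then
$$\liminf_{k\to\infty}\ k\big(1-\Gamma_k(q,\delta)\big)\ge\frac{2\mu(1-\varepsilon)^2}{(2+\varepsilon)^2}.$$
The right side tends to $q/2$ as $\delta\to1$.
\end{lemma}

\begin{proof}
Put $m(r)=\min\{|r-1|,\varepsilon\}$. We first check that
\begin{equation}\label{eqhuber}
1-\psi_{q,\delta}(r)\ge\mu\,m(r)^2.
\end{equation}
This is clear for $r\ge1$. Let $r<1$, $m=m(r)$ and $s\in[0,1]$. As $\mu\le q$, we have $(1-\delta)(1-s^2)\ge2\mu m(1-s)$. Also, $(s-r)^2\ge2m(s-r)-m^2\ge m^2-2m(1-s)$. These two bounds give (\ref{eqhuber}).

Let $h$ be a Gaussian vector whose covariance matrix has eigenvalues $\sigma_1,\dots,\sigma_k$. Suppose that $\sum_j\sigma_j<1-\varepsilon$. By Markov's inequality, $|h|^2\le1-\varepsilon/2$ with probability at least $\varepsilon/2$. Then $\oE\,m(|h|)^2\ge\varepsilon^3/32$, which is more than enough for large $k$.

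Suppose now that $\sum_j\sigma_j\ge1-\varepsilon$, so that $\sum_j\sigma_j^2\ge(1-\varepsilon)^2/k$. Considering the cases $|r-1|\le\varepsilon$ and $|r-1|>\varepsilon$ separately, we find that
$$1-\cos\frac{r^2-1}\varepsilon\le\frac{(2+\varepsilon)^2}{2\varepsilon^2}\,m(r)^2.$$
On the other hand,
$$\big|\oE\,e^{i|h|^2/\varepsilon}\big|=\prod_j\Big(1+\frac{4\sigma_j^2}{\varepsilon^2}\Big)^{-1/4}\le\Big(1+\frac{4(1-\varepsilon)^2}{\varepsilon^2k}\Big)^{-1/4}=1-\frac{(1-\varepsilon)^2+o(1)}{\varepsilon^2k}.$$
Hence $k\,\oE\,m(|h|)^2\ge2(1-\varepsilon)^2/(2+\varepsilon)^2-o(1)$, uniformly in $h$. The lemma follows from (\ref{eqhuber}).
\end{proof}

\begin{theorem}\label{theotheta}
For every graph $H$, as $k\to\infty$,
$$\sup_NK(k,H[N])=1+\frac{\vartheta(\overline H)+o(1)}{2k}.$$
\end{theorem}

\begin{proof}
The upper bound follows from Proposition \ref{propgauss} and $v_k\sim1/(2k)$. By Lemmas \ref{lemweight} and \ref{lemsharp}, it remains to show that
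$$\sup_NK(k,H[N])\ge1/\Gamma_k(q,\delta)$$
whenever a subgraph of $H$ has a $(q,\delta)$-weighting.

Fix $k$ and $d$, and let $u$ be uniform on the unit sphere of $\oR^d$. Apply Lemma \ref{lemobj} to a sequence of finite subsets $\Omega$ of this sphere whose uniform measures converge weakly to the law of $u$. The resulting objectives have $\sdp\ge1$. The matrices $B$ given by part (ii) remain bounded, because $\|h\|\le1$ and the second moment matrix of $\Omega$ tends to $I_d/d$. Passing to a subsequence, they converge to a matrix $B_d$. Then $\oE|B_du|^2\le1$, and the upper limit of $\opt_k$ along this subsequence is at most $\oE\,\psi_{q,\delta}(|B_du|)$.

Now let $d\to\infty$, and write $u=x/|x|$ with $x\sim N(0,I_d/d)$. The vectors $B_dx$ are Gaussian with $\oE|B_dx|^2\le1$, and $|x|\to1$ in probability. So a subsequence of $B_du$ converges in law to a Gaussian vector, and (\ref{eqlimit}) concludes the proof.
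\end{proof}

\section{Optimizing over $\conv\EE_k(G)$}\label{sechard}

In this section we show that efficient algorithms meet the same obstacle as the semidefinite program. We keep the objective $A_\LL$ and change the subspace $\LL$. It will be hard to tell whether $\LL$ contains a $\pm1$-valued function, or whether all its members are close to mixtures of Gaussian variables. This subspace and its analysis are due to Guruswami, Raghavendra, Saket and Wu \cite{GRSW} and to Bri\"et, Regev and Saket \cite{BRS}. For $k=1$ and bipartite graphs, Bhattiprolu, Lee and Tulsiani \cite{BLT} extended that framework beyond positive semidefinite matrices.

A {\em label cover instance} consists of a regular graph $(V,F)$ and maps $\phi_{e,v}:[R]\to[R']$, one for each edge $e$ and each end $v$ of $e$. A labeling $l:V\to[R]$ {\em satisfies} the edge $e=\{u,v\}$ if $\phi_{e,u}(l(u))=\phi_{e,v}(l(v))$.

\begin{theorem}[\cite{GRSW}, see also \cite{BRS}]\label{theoLC}
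For every $\zeta>0$ there is an integer $t$ such that, for every $\gamma>0$ and suitable constants $R,R'$, it is $\mathcal{NP}$-hard to distinguish label cover instances in which some labeling satisfies all edges (yes-instances) from those in which every labeling satisfies less than a fraction $\zeta$ of the edges (no-instances). This holds for instances with the following properties.
\begin{description}
\item[(i)] Every fiber of every map $\phi_{e,v}$ has at most $t$ elements.
\item[(ii)] For each node $v$ and labels $i\ne j$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\phi_{e,v}(i)=\phi_{e,v}(j)$.
\item[(iii)] Every set containing a fraction $s\ge\zeta$ of the nodes induces at least a fraction $s^2/2$ of the edges.
\end{description}
\end{theorem}

Call a family of vectors $b_v\in\oR^R$ ($v\in V$) {\em consistent} if
$$\sum_{i:\,\phi_{e,u}(i)=j}b_u(i)=\sum_{i:\,\phi_{e,v}(i)=j}b_v(i)\qquad\forall e=\{u,v\}\in F,\ j\in[R'].$$
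The next lemma is the decoding argument of \cite{GRSW,BRS}, in the form that we need.

\begin{lemma}\label{lemdecode}
For every $\xi\in(0,1)$ one can choose $\zeta$ and $\gamma$ so that the following holds in every no-instance. If $(b_v)$ is consistent and $\oE_v|b_v|^2\le1$, then at most a fraction $\xi$ of the nodes have $\|b_v\|_\infty>\xi$.
\end{lemma}

\begin{proof}
Take $\zeta=\xi^8/1024$, $L=32t^2/\xi^3$ and $\gamma=\xi^2/(16L^2)$. Suppose that the conclusion fails. Then the set $V_0$ of nodes with $\|b_v\|_\infty>\xi$ and $|b_v|^2\le2/\xi$ contains at least a fraction $\xi/2$ of the nodes. For $v\in V_0$, the set $L_v=\{i:|b_v(i)|\ge\xi/(4t)\}$ has at most $L$ elements. Call an edge $e$ inside $V_0$ {\em good} if $\phi_{e,v}$ is injective on $L_v$ for both of its ends $v$. By (ii) and (iii), the fraction of good edges in $F$ is at least $\xi^2/8-\gamma L^2=\xi^2/16$.

Let $e=\{u,v\}$ be good, choose $i$ with $|b_u(i)|>\xi$, and set $j=\phi_{e,u}(i)$. By (i), the sum of $b_u$ over the fiber of $j$ has absolute value at least $3\xi/4$. By consistency, the same holds at $v$. The fiber at $v$ contains at most one element of $L_v$, so it contains a label $i'$ with $|b_v(i')|\ge\xi/2$.

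Label each $v\in V_0$ by a random element of $\{i:|b_v(i)|\ge\xi/2\}$, a set of size at most $8/\xi^3$. Each good edge is satisfied with probability at least $\xi^6/64$. So some labeling satisfies a fraction $\zeta$ of the edges, a contradiction.
\end{proof}

\begin{proposition}\label{prophard}
Fix $k\ge1$, $\varepsilon>0$, rational numbers $q,\delta$, and a graph $H$ with a rational $(q,\delta)$-weighting. Given a rational objective $A$ on a blow-up of $H$, it is $\mathcal{NP}$-hard to distinguish between
$$\opt_1(A)\ge1\qquad\text{and}\qquad\opt_k(A)\le\Gamma_k(q,\delta)+3\varepsilon.$$
\end{proposition}

\begin{proof}
Write $\psi=\psi_{q,\delta}$ and $\Gamma=\Gamma_k(q,\delta)$. Consider finite sums $Z=\sum_ix_iw_i$, with independent uniform signs $x_i$ and vectors $w_i\in\oR^k$. There is a number $0<\xi<\min\{1,\varepsilon/k\}$ such that
\begin{equation}\label{eqCLT}
\sum_i|w_i|^2\le1/\varepsilon\ \text{ and }\ \max_i\|w_i\|_\infty\le\xi\quad\Longrightarrow\quad\oE\,\psi(|Z|)\le\Gamma+\varepsilon.
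\end{equation}
Indeed, otherwise take counterexamples with $\xi\to0$ whose covariance matrices converge. By Lindeberg's central limit theorem they converge in law to a Gaussian vector, contradicting (\ref{eqlimit}).

Take a label cover instance with the parameters given by Lemma \ref{lemdecode} for this $\xi$. Let $\Omega=V\times\{\pm1\}^R$, and let $\LL$ consist of the functions $(v,x)\mapsto b_v^\sfT x$, where $(b_v)$ is consistent. As $R$ is a constant, the projection onto $\LL$ is a rational matrix computable in polynomial time. Hence so is $A=A_\LL$.

If a labeling $l$ satisfies all edges, then the $\pm1$-valued function $(v,x)\mapsto x_{l(v)}$ belongs to $\LL$. So $\opt_1(A)\ge1$ by Lemma \ref{lemobj}(i).

In a no-instance, take $h(v,x)=\sum_ix_iw_{v,i}$ from Lemma \ref{lemobj}(ii). We have $\oE_v\sum_i|w_{v,i}|^2=\|h\|^2\le1$. Apply Markov's inequality, and Lemma \ref{lemdecode} to each of the $k$ coordinates. This shows that the hypotheses of (\ref{eqCLT}) hold for all but a fraction $\varepsilon+k\xi\le2\varepsilon$ of the nodes $v$. As $\psi\le1$ and $\Gamma>0$, we get $\opt_k(A)\le\oE\,\psi(|h|)\le\Gamma+3\varepsilon$.
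\end{proof}

Since $\opt_k\ge\opt_1$, it is thus $\mathcal{NP}$-hard to approximate $\opt_k$ within any factor smaller than $1/\Gamma_k(q,\delta)$. Together with the estimates of Section \ref{seclower}, this locates the approximation threshold.

\begin{theorem}\label{theohard}
\begin{description}
\item[(i)] Fix a graph $H$ and $\varepsilon\in(0,1)$. For every sufficiently large fixed $k$, it is $\mathcal{NP}$-hard to approximate $\opt_k$ on the blow-ups of $H$ within a factor $1+(\vartheta(\overline H)-\varepsilon)/(2k)$. The factor $1+(\vartheta(\overline H)+\varepsilon)/(2k)$ can be achieved in randomized polynomial time.
\item[(ii)] There are absolute constants $c,C>0$ such that, for all fixed $k\ge1$ and $\chi\ge2$, it is $\mathcal{NP}$-hard to approximate $\opt_k$ on $\chi$-colorable graphs within a factor $1+c\,\Phi_k(\chi)$. The factor $1+C\,\Phi_k(\chi)$ can be achieved in randomized polynomial time.
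\end{description}
\end{theorem}

\begin{proof}
For the algorithms, solve the semidefinite program to sufficient accuracy and round as in Proposition \ref{propgauss}. The hardness in (i) follows from Proposition \ref{prophard} and Lemmas \ref{lemweight} and \ref{lemsharp}, by taking $q$ close to $\vartheta(\overline H)$ and then $\delta$ close to $1$.

For (ii), apply Lemma \ref{lemparam} with $\tau=\chi$, and Proposition \ref{prophard} with $H=K_q$. This gives hardness within a factor $1+c\min\{1,\Phi_k(\chi)\}$, which suffices when $\Phi_k(\chi)$ is bounded by an absolute constant. In the remaining case $\chi$ is large and $\Phi_k(\chi)\le(1+\ln\chi)/k$. It is then enough to find a rational $\delta$ with $\Gamma_k(\chi,\delta)\le Ck/\ln\chi$.

Choose $\delta$ between $\chi^{-1/2}$ and $2\chi^{-1/2}$, so that $\mu\ge\sqrt\chi\ge2$. Since $s^2\le2r^2+2(s-r)^2$, we have $\psi_{\chi,\delta}(r)\le\delta+2r^2$ for all $r$. Moreover, $\psi_{\chi,\delta}(r)\le1-\mu$ for $r\ge2$. Let $h$ be a Gaussian vector in $\oR^k$. If $\oE|h|^2\le8k/\ln\chi$, the first bound gives $\oE\,\psi_{\chi,\delta}(|h|)\le Ck/\ln\chi$. Otherwise some coordinate of $h$ has variance at least $8/\ln\chi$. Then $\oP(|h|\ge2)\ge\chi^{-1/2}$ for large $\chi$, and the second bound gives $\oE\,\psi_{\chi,\delta}(|h|)\le1-\mu\chi^{-1/2}\le0$.
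\end{proof}

\section{Concluding remarks}\label{secfinal}

We have determined the order of $K(k,K_n)-1$ for all ranks that stay a constant factor below $d_n$. By Lemma \ref{lemhat} this quantity is positive for every $k<d_n$, and it vanishes at $k=d_n$. Our bounds do not give its order when $d_n-k=o(d_n)$. We have also made no attempt to optimize the absolute constants.

The bound of Theorem \ref{theoupper} is attained by Tur\'an graphs, but not by every graph: there are graphs with arbitrarily large $\vartheta(\overline G)$ and bounded $K(1,G)$ \cite{LE}. Theorem \ref{theotheta} shows that the theta number does govern the blow-ups of any fixed graph once the rank is large. It would be interesting to know how large the rank has to be, and to find the coefficient of $1/k^2$, already for bipartite graphs.

Finally, Theorem \ref{theohard} concerns fixed $k$. When $k$ is a power of $n$, we do not know whether an efficient algorithm can improve on the approximation factors given by (\ref{eqKn}).

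\end{document}
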